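# Slow Mixing of Bayesian Variable Selection Under Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian variable selection (BVS) in the Heckman model is consistent and can be implemented by Gibbs sampling over models. We show that this sampler can be very slow even when the model is correctly specified. Suppose that the same sub-Gaussian covariates, at least one of them binary, are candidates for both equations, and that the error correlation is bounded away from $\pm1$. For any set of $p_*\ge2$ covariates, we construct a fixed parameter with non-singular information for which these are the active outcome variables, but the sampler can be trapped at the complementary set. Its mixing time has exact order $n^{(p_*-1)/2}$ under the local $g$-prior and $n^{3(p_*-1)/2}$ under the non-local moment prior. If the correlation is known, the mixing time is bounded in $n$. The lower bounds extend to Laplace-approximated posteriors. With $p_*-k$ in place of $p_*-1$, they hold for every posterior-invariant Markov chain that adds at most $k<p_*$ outcome variables per step. For one binary and $p-1$ independent Gaussian covariates, with $p\to\infty$ and $p\le cn/\log n$, we give examples where Gibbs sampling of the exact posterior takes $n^{\Theta(p)}$ steps. When $p$ is of order $n/\log n$, this time is exponential in $n$ throughout a ball of true parameters of fixed radius.

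**Keywords:** Gibbs sampler, local priors, mixing time, non-local priors, sample selection models.

## 1 Introduction

Sample selection models (Heckman, 1979) describe outcomes that are missing not at random through an outcome equation and a selection equation with correlated errors. Inference depends heavily on which covariates enter each equation, and this has motivated formal variable selection methods (Ogundimu, 2022; Iqbal et al., 2023).

Iqbal et al. (2025) developed BVS for these models with local and non-local priors. They proved model selection consistency and showed that non-local priors discard spurious variables at a faster rate. They compute the posterior with a Gibbs sampler that changes one variable at a time, and suggest neighbourhood-based samplers and other non-local priors as extensions. They also point out that the log-likelihood fails to be concave only through the error correlation $\rho$ (Olsen, 1982). We ask whether their statistical guarantees can be strengthened to computational ones.

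In linear regression, such guarantees are available. Yang et al. (2016) proved rapid mixing under conditions on the design, the signal and the model size. They also gave a slowly mixing example with $p=n$ and no bound on the model size. Zhou et al. (2022) and Chang and Zhou (2024) obtained dimension-free bounds for informed samplers. Lower bounds are known for other posteriors, including Bayesian CART (Kim and Ročková, 2023) and non-linear regression with Gaussian priors (Bandeira et al., 2023). We are not aware of mixing time bounds for sample selection models.

We show that the single non-concave parameter is enough to prevent rapid mixing. For every design satisfying a fourth-moment condition, we construct a true model in which the active outcome variables help only jointly. Starting from a certain wrong model, adding any proper subset of them gives no improvement in the maximized expected log-likelihood. Each is therefore penalized as a spurious variable until the last one enters. A faster Bayes factor rate then means slower mixing. We find the exact order of the mixing time, show that it is close to the worst possible, and extend the construction to growing dimension.

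The construction works near the point of singular information studied by Lee and Chesher (1986) and Rotnitzky et al. (2000). It uses centred coordinates in the spirit of Azzalini (1985). Song (2026) used the same coordinates and cubic scaling to obtain an $n^{-1/3}$ signal threshold for support recovery. That is a limit on the information in the data, whereas in our examples the posterior concentrates and the difficulty is computational. The passage from a posterior bottleneck to slow mixing is classical (Holley and Stroock, 1988; Jerrum, 1992). Our contribution is to show that the bottleneck exists and to determine its depth.

Sections 2 to 4 describe the model, the priors and the samplers. Section 5 states the results and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Sample selection models

We observe $n$ independent copies of $(sy,s,x,w)$, where $x\in\mathbb R^p$, $w\in\mathbb R^q$ and
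$$y=\beta_0+x^\top\beta+\epsilon_1,\qquad s=1\{\alpha_0+w^\top\alpha+\epsilon_2>0\}.$$
The errors are independent of the covariates and bivariate normal, with means zero, variances $\sigma^2$ and $1$, and correlation $\rho$. As in the theory of Iqbal et al. (2025), we keep $\rho$ away from $\pm1$: throughout, $|\rho|\le\bar\rho$ for a fixed $\bar\rho\in(0,1)$. The other parameters are unrestricted.

Put $\tau=1/\sigma$, $\theta_0=\tau\beta_0$, $\theta=\tau\beta$, $\vartheta=(\theta_0,\alpha_0,\theta,\alpha,\tau)$ and $\eta=(\vartheta,\rho)$. Write $\zeta=\log\Phi$, $\tilde y=\tau y-\theta_0-x^\top\theta$ and $\tilde w=\alpha_0+w^\top\alpha$. One observation has log-likelihood
$$m(\eta)=(1-s)\zeta(-\tilde w)+s\left[\zeta\left(\frac{\tilde w+\rho\tilde y}{\sqrt{1-\rho^2}}\right)-\frac{\tilde y^2}{2}+\log\frac{\tau}{\sqrt{2\pi}}\right].\tag{1}$$
Let $\ell$ be the log-likelihood of the sample, and let $M(\eta)=E_{\eta^*}m(\eta)$ for a true parameter $\eta^*$.

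We use the inequalities $-1<\zeta''<0<\zeta'''$ (Sampford, 1953). In particular, for fixed $\rho$, the function $\ell$ is concave in $\vartheta$. The cumulant generating function of a selected outcome is
$$\log E(e^{\lambda y}\mid s=1,x,w)=\lambda(\beta_0+x^\top\beta)+\tfrac12\sigma^2\lambda^2+\zeta(\tilde w+\sigma\rho\lambda)-\zeta(\tilde w).\tag{2}$$

## 3 Bayesian variable selection

### 3.1 Formulation

Let $\omega=(\theta,\alpha)\in\mathbb R^d$, with $d=p+q$. A model $\gamma=(\gamma^O,\gamma^S)$ is the set of outcome and selection slopes that may be non-zero. Its size is $d_\gamma$, and $|\gamma\triangle\gamma'|$ is the Hamming distance between two models. The support of $\eta^*$ is $\gamma^*$, and $M_\gamma$ is the maximum of $M$ under model $\gamma$.

We write $Z_\gamma$ for the marginal likelihood, $B_{\gamma,\gamma'}=Z_\gamma/Z_{\gamma'}$ for the Bayes factor, and $\Pi(\gamma)\propto\pi(\gamma)Z_\gamma$ for the posterior. The model prior $\pi(\gamma)$ is Beta-Binomial with fixed hyperparameters.

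### 3.2 Priors on the model parameters

Setting $\omega_j=0$ for $j\notin\gamma$, both priors of Iqbal et al. (2025) have the form
$$\pi(\eta_\gamma\mid\gamma)=C_\gamma\,\pi_0(\theta_0,\alpha_0,\tau,\rho)\,e^{-\omega^\top\Lambda\omega/2}\prod_{j\in\gamma}\omega_j^{2\nu}.\tag{3}$$
For the local $g$-prior, $\nu=0$ and $\Lambda$ has diagonal blocks $X^\top X/(g_L^On_O)$ and $W^\top W/(g_L^Sn)$. Here $X$ and $W$ are the design matrices and $n_O$ is the number of observed outcomes. For the moment (MOM) prior of Johnson and Rossell (2012), $\nu=1$ and the blocks are $I/g_M^O$ and $I/g_M^S$.

The dispersions are fixed. The density $\pi_0$ is bounded, smooth and positive, as it is under the default hyperparameters after truncation to $|\rho|\le\bar\rho$. We set
$$\kappa=\nu+\tfrac12,$$
so that $n^{-\kappa}$ is the usual Bayes factor rate for one spurious variable.

## 4 Computations

### 4.1 Laplace approximation

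Let $\tilde\eta_\gamma$ be a global maximizer of $\ell+\log\pi(\cdot\mid\gamma)$, and let $H_\gamma$ be minus the Hessian of this function at $\tilde\eta_\gamma$. The Laplace approximation is
$$\hat Z_\gamma=e^{\ell(\tilde\eta_\gamma)}\pi(\tilde\eta_\gamma\mid\gamma)(2\pi)^{(d_\gamma+4)/2}|H_\gamma|^{-1/2}.$$
So that it is defined for every model, we replace eigenvalues of $H_\gamma$ below $1$ by $1$. This has no effect when they are positive and of order $n$. Results concern the exact posterior unless the approximation is mentioned.

### 4.2 Model space exploration

A *$k$-local sampler* is a Markov chain $(\gamma_t)$ on models in which every transition kernel leaves $\Pi$ invariant and adds at most $k$ variables to the outcome equation. The kernels may depend on the data and on $t$, and need not be reversible. Deletions and changes to the selection equation are unrestricted. This class includes add-delete-swap samplers, block Gibbs samplers with blocks of size $k$, and informed Metropolis–Hastings samplers on neighbourhoods of radius $k$.

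One step of the *Gibbs sampler* redraws one inclusion indicator from its conditional posterior. The indicator is chosen either in a fixed cyclic order, as in Iqbal et al. (2025), or uniformly at random. Both versions are $1$-local.

The mixing time $t_{\rm mix}$ is the first $t$ at which the law of $\gamma_t$ is within total variation distance $1/4$ of $\Pi$ for every starting model.

## 5 Theoretical results

We first keep the dimension fixed and use the following conditions.

**C1.** The vector $x$ is centred and sub-Gaussian, with non-singular covariance. Also $w=Lx$, where the $q\times p$ matrix $L$ has rank $q$ and no zero column.

**C2.** Some $z=a^\top w$ with $Ez^2=1$ satisfies
$$K:=\min_{b_0,b}E(z^2-b_0-b^\top x)^2<2.$$

The main case of C1 is $w=x$. Then C2 holds with $K=0$ if one covariate is binary, whatever the others are, or if a covariate appears together with its square. It also holds if some combination of the covariates has kurtosis below $3$. Jointly Gaussian covariates have $K=2$ and are excluded.

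We call $\eta^*$ *regular* if $|\rho^*|<\bar\rho$, it is the unique maximizer of $M$, and its Fisher information is non-singular.

**Proposition 1.** *Assume C1 and C2. Fix $\alpha_0^*\in\mathbb R$ and a set $A\subset\{1,\dots,p\}$ of size $p_*\ge2$, and put*
$$\gamma^*=(A,\{1,\dots,q\}),\qquad\gamma^\dagger=(A^c,\{1,\dots,q\}).$$
*There is a regular $\eta^*$, not depending on $n$, with selection intercept $\alpha_0^*$ and support $\gamma^*$, for which the following hold under either prior.*

*(i) Consistency. $\Pi(\gamma^*)\to1$ in probability, and for some $c>0$, $\Pi(\gamma^\dagger)\le e^{-cn}$ with probability tending to one.*

*(ii) Local samplers. There is $U_n=O_p(1)$, depending only on the data, such that every $k$-local sampler with $k<p_*$ started at $\gamma^\dagger$ satisfies, for all $T$,*
$$P(A\subset\gamma_t^O\text{ for some }t\le T\mid\text{data})\le U_nTn^{-\kappa(p_*-k)},$$
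$$P(\gamma_T\ne\gamma^\dagger\mid\text{data})\le U_n\{Tn^{-\kappa(p_*-k)}+n^{-\kappa}\}.$$

*(iii) Exact order. For the Gibbs sampler,*
$$\log t_{\rm mix}=\kappa(p_*-1)\log n+O_p(1).$$

*(iv) Empty start. Let $A=\{1,\dots,p\}$, $T_n\to\infty$ and $T_n=o(n^{\kappa(p-1)})$. Start the random-scan Gibbs sampler at the empty model. With probability at least $p(p-1)/\{d(d-1)\}-o(1)$, its first $T_n$ steps visit $\gamma^\dagger$ and do not visit $\gamma^*$.*

*Parts (i), (ii), (iv) and the lower bound in (iii) also hold for the Laplace-approximated posterior.*

The outcome equation of $\gamma^\dagger$ has sensitivity zero. If $A$ is a proper subset, it also has specificity zero. When $w=x$, the true model has valid exclusion restrictions $A^c$, while the trapped sampler reports $A$ as the exclusion restrictions. Replacing the local prior by the MOM prior cubes both the Bayes factor rate and the mixing time. The probability bound in (iv) tends to $1/4$ as $p$ grows if $w=x$, and to $1$ if $q=1$.

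The mechanism is as follows. A change in $\rho$ shifts the mean of the selected outcomes by an almost linear function of $x$, and a change in $\beta$ can offset that shift. Along this ridge, $M$ has a second local maximum $\eta^\dagger$, whose support is $\gamma^\dagger$. Travelling along the ridge changes every outcome coefficient. Fixing even one coefficient in $A$ at zero therefore makes $\eta^\dagger$ the best available fit.

The next result shows that the construction is nearly extremal and that the unknown correlation is responsible.

**Proposition 2.** *Assume C1 and consider the Gibbs sampler.*

*(i) For every regular $\eta^*$ with $d_{\gamma^*}\ge1$, $t_{\rm mix}=O_p(n^{\kappa(d_{\gamma^*}-1)})$.*

*(ii) For every $\eta^*$, if $\rho$ is fixed at its true value in all models, then $t_{\rm mix}=O_p(1)$.*

To compare the exponents, suppose $x_1$ is binary and let $w$ be a single combination of all the covariates that is close to $x_1$. Proposition 1 with $A=\{1,\dots,p\}$ gives the exponent $\kappa(d_{\gamma^*}-2)$. So the general upper bound cannot be improved by more than one factor $n^\kappa$.

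Priors that vanish faster at zero, such as the exponential and inverse moment priors (Rossell and Telesca, 2017), make the mixing time superpolynomial even in fixed dimension.

**Corollary 1.** *In Proposition 1, give the included slopes independent priors with a fixed density $f$. Suppose $f$ is continuous and positive away from zero and satisfies $f(v)\le Ce^{-c/v^2}$ for some $c,C>0$. Then, for some $c'>0$ and with probability tending to one, every $k$-local sampler with $k<p_*$ has $t_{\rm mix}\ge e^{c'\sqrt n}$.*

Our last result lets the dimension grow and allows the true parameter to be perturbed.

**Proposition 3.** *Let $p=p_n\to\infty$ be odd and let $w=x$ have independent coordinates, with $x_1$ uniform on $\{-1,1\}$ and the others standard normal. Let $A$ be $\{2,\dots,(p+1)/2\}$ or $\{1,\dots,p\}$, and define $\gamma^*$ and $\gamma^\dagger$ as above.*

*There are constants $c,C>0$ and parameters $\eta^*$ with support $\gamma^*$, for which $\rho^*$, $\sigma^*$, $\|\alpha^*\|$ and $\|\beta^*\|$ do not depend on $p$, with the following property. Suppose that $p\log n\le cn$ and that the data come from any $\eta^0$ with*
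$$\|\eta^0-\eta^*\|^2\le c\,p\log n/n.$$
*Then, under either prior and with probability tending to one:*

*(i) $\Pi(|\gamma\triangle\gamma^*|>p/100)\le n^{-\kappa p/200}$.*

*(ii) Every $k$-local sampler with $k\le p/8$ started at $\gamma^\dagger$ satisfies*
$$P(|\gamma_T\triangle\gamma^\dagger|>p/100\mid\text{data})\le2n^{-\kappa p/200}\quad\text{for all }T\le n^{\kappa p/10}.$$

*(iii) The Gibbs sampler satisfies $n^{\kappa p/10}\le t_{\rm mix}\le n^{Cp}$.*

Here the covariates have identity covariance, and $|\gamma^*\triangle\gamma^\dagger|=p$. When $p$ is of order $n/\log n$, the lower bound is exponential in $n$ and holds on a ball of true parameters of fixed radius. It applies even to samplers that can add one eighth of the outcome variables in a single step.

## 6 Discussion

Consistency of BVS in sample selection models cannot in general be strengthened to rapid mixing. Enlarging the neighbourhood from $1$ to $k$ variables can lower the exponent in Proposition 1 by at most $\kappa(k-1)$, and stronger non-local penalties slow the sampler further.

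In fixed dimension there is a simple safeguard. For regular $\eta^*$, one systematic sweep from the full model ends at $\gamma^*$ with probability tending to one (Appendix C). This also holds for the Laplace approximation, provided that the optimizer finds the global mode. It is therefore sensible to run at least one chain from the full model.

Our examples are worst cases, and they do not show that any published analysis failed to converge. They use small fixed values of $\rho^*$ and $\alpha^*$, with $\beta^*$ matched to them, and we have not quantified the constants. The lower bounds do not cover tempering or samplers that adapt to their past trajectory.

Gaussian designs, on the boundary of C2, remain open. The threshold $2$ is exact for our construction, because the limiting profile (7) below has no second local minimum when $K\ge2$. We do not know whether a Gaussian design admits a trap of this kind at a fixed parameter.

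## Appendix

Constants $c,C>0$ may change from line to line.

### A The expected log-likelihood

Assume C1, and let $D(\eta^*,\eta)=M(\eta^*)-M(\eta)$ be the Kullback–Leibler divergence.

**Lemma 1.** *Uniformly for $\eta^*$ in a compact set, $M(\eta)\le P_{\eta^*}(s=1)\log\tau-c\|\vartheta\|^2$ for all $\eta$.*

*Proof.* Use $\zeta(v)\le-v_-^2/2$ and $\tilde w_-^2\le2(\tilde w+\rho\tilde y)_-^2+2\tilde y^2$ in (1). This gives
$$m(\eta)\le s\log\tau-\left[\tfrac14s\tilde y^2+\tfrac18s\tilde w_-^2+\tfrac12(1-s)\tilde w_+^2\right].$$
The expectation of the bracket is continuous in $(\eta^*,\vartheta)$ and positively homogeneous of degree two in $\vartheta$. It is positive for $\vartheta\ne0$, since $0<P(s=1\mid x)<1$, the selected outcome has a density given $x$, and $x$ and $w$ have non-singular covariances. Compactness completes the proof. ∎

#### A.1 Expansion at the singular point

Put $\delta=\sigma\rho$ and use the coordinates $(\psi,\delta)$, where $\psi=(\alpha_0,\alpha,\mu_0,\mu,v)$ and
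$$\mu_0=\beta_0+\delta\zeta'(\alpha_0),\qquad\mu=\beta+\delta\zeta''(\alpha_0)L^\top\alpha,\qquad v=\sigma^2+\delta^2\zeta''(\alpha_0).\tag{4}$$
This change of coordinates has an explicit smooth inverse.

Let $z=a^\top w$ satisfy C2. Put $u=L^\top a$ and $\zeta_j=\zeta^{(j)}(\alpha_0^*)$. Fix $r>0$ so large that $K-2+2r^{-2}+2r^{-4}<0$. Define $\eta^*_\varepsilon$ by
$$\alpha_0=\alpha_0^*,\quad\alpha=\varepsilon a,\quad\rho=\varepsilon r,\quad\sigma=1,\quad\beta_0=0,\quad\beta=0,$$
and let $\psi^*_\varepsilon$ be its $\psi$-coordinate.

Under $\eta_0^*$, the variables $s$, $x$ and $y\sim N(0,1)$ are independent. Put $P_0=\Phi(\alpha_0^*)$, $H_1=y$, $H_2=y^2-1$ and $H_3=y^3-3y$. The components of the score $\dot m$ for $\psi$ at $\eta_0^*$ are non-zero multiples of
$$(s-P_0)(1,w),\qquad sH_1\cdot(1,x),\qquad sH_2.$$
Its covariance $\mathcal I$ is therefore positive definite.

**Lemma 2.** *Let $\eta$ have coordinates $(\psi^*_{\chi h}+h^3\xi,\,ht)$. For $(\xi,t,\chi)$ in any bounded set and $|h|$ small,*
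$$D(\eta^*_{\chi h},\eta)=h^6G(\xi,t,\chi,h),$$
*where $G$ is smooth and $G(\xi,t,\chi,0)=\frac12E_{\eta_0^*}R_0^2$, with*
$$R_0=\xi^\top\dot m+\frac{s\zeta_3}{6}\left[3\chi^2z^2(t-\chi r)H_1+3\chi z(t^2-\chi^2r^2)H_2+(t^3-\chi^3r^3)H_3\right].\tag{5}$$

*Proof.* Fix $x$. We have $w^\top\alpha=\chi hz+O(h^3)$. Expanding (2) about $\alpha_0$ and using (4), the cumulant generating function under $\eta$ is
$$\lambda(\mu_0+x^\top\mu)+\tfrac12v\lambda^2+\tfrac16\zeta_3h^3\{(\chi z+t\lambda)^3-(\chi z)^3\}+O(h^4).$$
The first two terms form the cumulant generating function at $(\psi,0)$.

The $h$-derivatives of the selected outcome density have Gaussian tails. Hence the Taylor coefficients of its Laplace transform are the transforms of its Taylor coefficients. The transform of $H_j\phi$ is $\lambda^je^{\lambda^2/2}$, and the selection probability depends only on $\psi$. By uniqueness of Laplace transforms, pointwise in the observation,
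$$m(\psi,ht)=m(\psi,0)+\tfrac16s\zeta_3h^3\{3\chi^2z^2tH_1+3\chi zt^2H_2+t^3H_3\}+O(h^4).$$
Subtracting the same formula at $\xi=0$, $t=\chi r$ gives $R:=m(\eta)-m(\eta^*_{\chi h})=h^3R_0+O(h^4)$.

Let $f^*$ and $f$ be the true and fitted densities of the observation given $x$. Then $D$ is the expectation over $x$ of the integral of
$$f^*\log(f^*/f)-f^*+f=f^*(e^R-1-R).$$
All derivatives of $\zeta$ grow at most polynomially, because $\zeta''(v)=-\zeta'(v)\{v+\zeta'(v)\}$. So every parameter derivative of the integrand is bounded, locally uniformly, by a polynomial in $(\|x\|,|y|)$ times $\exp\{-c(|y|-C-C\|x\|)_+^2\}$. On $s=0$ it is bounded by a polynomial in $\|x\|$. These bounds are integrable under C1.

Thus $D$ is smooth and can be differentiated under the integral. Its $h$-derivatives of order at most five vanish at $h=0$, and its sixth Taylor coefficient is $\frac12ER_0^2$. Taylor's formula with integral remainder shows that $G$ is smooth. ∎

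We now project (5) on the span of $\dot m$. Orthogonality of the Hermite polynomials, together with $EH_j^2=j!$ and $Ez=0$, gives
$$\begin{aligned}G(\xi,t,0,0)&=\tfrac12\xi^\top\mathcal I\xi+\tfrac1{12}P_0\zeta_3^2t^6,\\ G(\xi,t,1,0)&=\tfrac12\{\xi-\xi(t)\}^\top\mathcal I\{\xi-\xi(t)\}+\tfrac1{24}P_0\zeta_3^2F(t).\end{aligned}\tag{6}$$
Here $\xi(t)$ is affine, $\xi(r)=0$, and
$$F(t)=3K(t-r)^2+6(t^2-r^2)^2+2(t^3-r^3)^2.\tag{7}$$
We have $F'(t)=6(t-r)Q(t)$, where
$$Q(t)=K+4t(t+r)+2t^2(t^2+tr+r^2)=K-2+2(1+t^2+tr)^2-2t^3r.$$
The first form shows that $Q>0$ for $t>0$. The second shows that $Q>0$ for $t\le0$ when $K\ge2$, as claimed in Section 6.

Under our choice of $r$,
$$Q(-1/r)=K-2+2r^{-2}+2r^{-4}<0,\qquad Q''(t)=8+24t^2+12tr+4r^2>0.$$
The smaller root $t^\dagger<0$ of $Q$ therefore has $Q'(t^\dagger)<0$, and so $F''(t^\dagger)>0$. Hence $G(\cdot,\cdot,1,0)$ has non-degenerate local minima at $(\xi(t^\dagger),t^\dagger)$ and at $(0,r)$. The latter is its only zero.

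#### A.2 A global bound away from the ridge

**Lemma 3.** *Fix $\varrho\in(0,1]$. For all sufficiently small $\varepsilon>0$, let $\eta^*$ equal $\eta^*_\varepsilon$ except that its outcome slope $\beta^*$ is arbitrary. Then $\eta^*$ is regular, and $M$ has a non-degenerate local maximum $\eta^\dagger$ with the following properties.*

*(a) $\alpha^\dagger=\varepsilon a+O(\varepsilon^3)$ and $0<M(\eta^*)-M(\eta^\dagger)=O(\varepsilon^6)$.*

*(b) $\beta^\dagger=\beta^*+b_\varepsilon$, where $b_\varepsilon=\varepsilon^2\zeta_2(r-t^\dagger)u+O(\varepsilon^3)$ does not depend on $\beta^*$.*

*(c) $M(\eta)<M(\eta^\dagger)$ for every $\eta\ne\eta^\dagger$ such that*
$$\operatorname{dist}(\beta-\beta^\dagger,\mathbb Ru)^2\ge\varrho\|\beta-\beta^\dagger\|^2.\tag{8}$$

*Proof.* Adding the same vector to $\beta^*$ and $\beta$ does not change $D$, so take $\beta^*=0$.

*Existence.* Use Lemma 2 with $\chi=1$ and $h=\varepsilon$. For small $\varepsilon$, the Hessian of $G(\cdot,\cdot,1,\varepsilon)$ is positive definite on fixed balls $\mathcal N^\dagger$ and $\mathcal N^*$ about the two minima above. The minimizer in $\mathcal N^*$ is $(0,r)$, which is $\eta^*_\varepsilon$. By the implicit function theorem, the minimizer in $\mathcal N^\dagger$ is $(\xi_\varepsilon,t_\varepsilon)=(\xi(t^\dagger),t^\dagger)+O(\varepsilon)$. This defines $\eta^\dagger$. By (4), uniformly for bounded $(\xi,t)$,
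$$\beta=\varepsilon^2\zeta_2(r-t)u+O(\varepsilon^3).\tag{9}$$
Parts (a) and (b) follow.

*Localization.* Consider any sequence with $\varepsilon\to0$ and $D(\eta^*_\varepsilon,\eta)=O(\varepsilon^6)$. We claim that $\xi=(\psi-\psi^*_\varepsilon)/\varepsilon^3$ and $t=\delta/\varepsilon$ stay bounded.

By Lemma 1, $\eta$ stays in a compact set. Any limit point has the same observed law as $\eta_0^*$. The selection probabilities then force $\alpha_0=\alpha_0^*$ and $\alpha=0$. The third cumulant $\delta^3\zeta_3$ forces $\delta=0$, and the first two cumulants determine the remaining parameters. Hence $\eta\to\eta_0^*$, and
$$h:=\max\{\varepsilon,|\delta|,\|\psi-\psi^*_\varepsilon\|^{1/3}\}\to0.$$
Suppose that $\chi=\varepsilon/h\to0$ along a subsequence. Put $\xi'=(\psi-\psi^*_\varepsilon)/h^3$ and $t'=\delta/h$. Eventually $\max(\|\xi'\|,|t'|)=1$, while $G(\xi',t',\chi,h)=O(\chi^6)\to0$. This contradicts the first line of (6). So $h=O(\varepsilon)$, which proves the claim.

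*Proof of (c).* Suppose that (c) fails along a sequence $\varepsilon\to0$. The offending points have $D(\eta^*_\varepsilon,\eta)\le D(\eta^*_\varepsilon,\eta^\dagger)=O(\varepsilon^6)$, so their coordinates $(\xi,t)$ are bounded. By (9),
$$\beta-\beta^\dagger=\varepsilon^2\zeta_2(t_\varepsilon-t)u+O(\varepsilon^3).$$
This vector is within $O(\varepsilon^3)$ of $\mathbb Ru$. By (8) its norm is $O(\varepsilon^3)$, and hence $t\to t^\dagger$.

Every limit point $\bar\xi$ of $\xi$ then satisfies $G(\bar\xi,t^\dagger,1,0)\le G(\xi(t^\dagger),t^\dagger,1,0)$. By (6), $\bar\xi=\xi(t^\dagger)$. So $(\xi,t)$ eventually lies in $\mathcal N^\dagger$, where $\eta^\dagger$ is the unique minimizer of $D$. This is a contradiction.

*Regularity.* In the same way, any sequence with $\varepsilon\to0$ and $D=0$ has $(\xi,t)\to(0,r)$. It eventually lies in $\mathcal N^*$ and equals $\eta^*_\varepsilon$. The Hessian there is non-singular, so $\eta^*_\varepsilon$ is regular. ∎

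By the Cauchy–Schwarz inequality, for any index set $J$,
$$\beta_j=\beta_j^\dagger\text{ for all }j\in J\quad\text{and}\quad\|u_J\|^2\ge\varrho\|u\|^2\qquad\Longrightarrow\qquad(8).\tag{10}$$

**Lemma 4.** *In Lemma 3, let $\beta^*=O(\varepsilon^2)$. If $a$ avoids a certain finite union of hyperplanes through the origin and $\varepsilon$ is small, then adding a missing selection variable to any model strictly increases $M_\gamma$.*

*Proof.* Put $c_S=\phi(\alpha_0^*)^2/\{2P_0(1-P_0)\}$ and $\mathcal R(J)=\min_bE(z-b^\top w_J)^2$. We show that
$$M(\eta^*)-M_\gamma=c_S\varepsilon^2\mathcal R(\gamma^S)+o(\varepsilon^2).$$

The divergence $D$ is at least the divergence between the two probit laws of $s$ given $w$. At $(\alpha_0,\alpha)=(\alpha_0^*+\varepsilon b_0,\varepsilon b)$, the latter divided by $\varepsilon^2$ is convex in $(b_0,b)$. It converges locally uniformly to the strictly convex function $c_SE(b_0+b^\top w-z)^2$. The minima therefore converge, which gives the lower bound.

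For the upper bound, take $\alpha_0=\alpha_0^*$, $\beta_0=\varepsilon r\zeta_1$, $\beta=0$, $\sigma=1$, $\rho=0$ and $\alpha=\varepsilon b$, with the optimal $b$ supported on $\gamma^S$. Apart from its $\alpha$-component $\varepsilon(b-a)$, the difference between the fitted and true $\psi$ is $O(\varepsilon^2)$. The score for $\delta$ vanishes at $\eta_0^*$ in the coordinates (4). A second-order expansion of $D$ gives the matching bound.

Finally, $\mathcal R(J\cup\{j\})<\mathcal R(J)$ unless $z$ is uncorrelated with the residual of $w_j$ on $w_J$. For each $J$ and $j\notin J$, this excludes one hyperplane of values of $a$. ∎

### B Marginal likelihoods

Let $\vartheta^\circ$ have $\tau=1$ and all other entries zero, and put $M_\circ=\min_\rho M(\vartheta^\circ,\rho)$. By Lemma 1, we can choose $R$ so large that the set
$$\Theta=\{\|\vartheta\|\le R,\ \tau\ge1/R\}$$
satisfies $M\le M_\circ-3$ on $\partial\Theta\times[-\bar\rho,\bar\rho]$. We also require that $\vartheta^\circ$, $\vartheta^*$ and, where it is defined, $\vartheta^\dagger$ are interior points. Put $\Delta=\Theta\times[-\bar\rho,\bar\rho]$, and let $\Delta_\gamma$ be its intersection with model $\gamma$. By concavity, $M_\gamma$ is attained in $\Delta_\gamma$.

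Fix $c_1>0$. A point $\bar\eta$ with support $\bar\gamma$ is a *peak for $\gamma$* if:

- $\nabla M(\bar\eta)=0$ and $M(\bar\eta)\ge M_\circ-1$;
- the ball of radius $c_1$ about $\bar\eta$ lies in $\Delta$;
- $\bar\omega_j^2\ge c_1/d$ for all $j\in\bar\gamma$;
- $M(\eta)\le M(\bar\eta)-c_1\|\eta-\bar\eta\|^2$ for all $\eta\in\Delta_\gamma$.

A non-degenerate maximum that is unique on a compact set satisfies a quadratic bound of this kind on that set. So, for small $c_1$, a regular $\eta^*$ is a peak for every model. Likewise, $\eta^\dagger$ satisfies the quadratic bound on the part of $\Delta$ where (8) holds, and is a peak for every model contained in (8).

The constants in Lemmas 5 and 6 depend only on $R$, $c_1$, $\bar\rho$, the hyperparameters, and bounds on the sub-Gaussian norms and covariance eigenvalues of $x$ and $w$. They do not otherwise depend on $d$.

**Lemma 5.** *Let the data come from $\eta^0\in\Delta$. There is $C_1$ such that, whenever*
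$$C_1(d+n\|\eta^0-\eta^*\|^2)\le V\le n/C_1,$$
*the following hold with probability at least $1-C_1e^{-V/C_1}$.*

*(a) The eigenvalues of $X^\top X/n$, $W^\top W/n$ and $\Lambda$ lie in $[1/C,C]$.*

*(b) $\sup_\Delta\|\nabla\ell-n\nabla M\|\le\sqrt{nV}$.*

*(c) $\sup_{\eta\notin\Delta}\ell(\eta)\le\ell(\eta')-n$ for every $\eta'\in\Delta$ with $M(\eta')\ge M_\circ-1$.*

*Proof.* For sub-Gaussian rows and $d\le cn$, a sample second-moment matrix is within a factor of two of its expectation with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1). Together with Hoeffding's inequality for $n_O$, this gives (a).

For (b), the vector $(1,x,w,sy)$ has bounded sub-Gaussian norm. We have $|\zeta'(v)|\le C(1+|v|)$ and $|\zeta''|\le1$. So at any point of $\Delta$, the first and second derivatives of (1) along unit directions are bounded by a fixed number of products of two sub-Gaussian variables. Their sub-exponential norms are therefore bounded. Since $\Delta$ is convex, the map $(b,\eta)\mapsto b^\top\nabla m(\eta)$ is Lipschitz in sub-exponential norm on $\{\|b\|\le1\}\times\Delta$.

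Let $Y_{b,\eta}=b^\top\{\nabla\ell(\eta)-E\nabla\ell(\eta)\}$, which vanishes at $b=0$. Bernstein's inequality gives, for any two indices $i,i'$,
$$P\{|Y_i-Y_{i'}|>C(\sqrt{n\lambda}+\lambda)\|i-i'\|\}\le2e^{-\lambda}.$$
For a process with these increments on a bounded subset of $\mathbb R^{2d+8}$, chaining gives
$$\sup_i|Y_i|\le C\{\sqrt{n(d+\lambda)}+d+\lambda\}$$
with probability at least $1-e^{-\lambda}$, for $\lambda\ge1$. This is Theorem 3.5 of Dirksen (2015), with the chaining functionals of orders two and one bounded by $C\sqrt d$ and $Cd$. Take $\lambda=V/C_1$.

The gradient of $E_{\eta^0}\{b^\top\nabla m(\eta)\}$ in $\eta^0$ is $E_{\eta^0}\{b^\top\nabla m(\eta)\nabla m(\eta^0)\}$, whose norm is bounded by the Cauchy–Schwarz inequality. Hence $\|E\nabla\ell-n\nabla M\|\le Cn\|\eta^0-\eta^*\|$, and (b) follows for large $C_1$.

By (b), the oscillation of $\ell-nM$ on $\Delta$ is at most $n$ when $C_1$ is large. So for $\vartheta\in\partial\Theta$ we have both $\ell(\vartheta,\rho)<\ell(\vartheta^\circ,\rho)$ and $\ell(\vartheta,\rho)\le\ell(\eta')-n$. By concavity, $\ell(\cdot,\rho)$ keeps decreasing along each ray from $\vartheta^\circ$ after the ray leaves $\Theta$. This proves (c). ∎

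**Lemma 6.** *On the event of Lemma 5, the following hold.*

*(a) $Z_{\gamma\cup\{j\}}\ge cn^{-\kappa}Z_\gamma$ for all $\gamma$ and $j\notin\gamma$.*

*(b) If $d\log n/n$ is below a sufficiently small constant and $\bar\eta$ is a peak for $\gamma$, then*
$$\Pi(\gamma)/\Pi(\bar\gamma)\le e^{CV}n^{-\kappa|\gamma\triangle\bar\gamma|}.$$

*Proof.* In (3), the ratio $C_{\gamma\cup\{j\}}/C_\gamma$ lies in $[1/C,C]$. For the $g$-prior, this is because it is a constant multiple of the square root of a Schur complement of a principal submatrix of $\Lambda$. Thus $e^{-Cd}\le C_\gamma\le e^{Cd}$. The Beta-Binomial prior satisfies $e^{-Cd}\le\pi(\gamma)\le1$.

(a) Fix the parameters of model $\gamma$, and let $g(v)$ be the value of $\ell-\omega^\top\Lambda\omega/2$ at $\omega_j=v$. By (1) and Lemma 5(a), $g''\ge-Cn$ everywhere. Hence
$$e^{g(v)}+e^{g(-v)}\ge2e^{g(0)-Cnv^2}.$$
Multiply by $v^{2\nu}$ and integrate over $v>0$, and then over the other parameters.

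(b) Put $I_j=n^{-1/2}(\bar\omega_j^2+1/n)^\nu$. By Lemma 5(b), on $\Delta_\gamma$,
$$\ell(\eta)-\ell(\bar\eta)\le-c_1n\|\eta-\bar\eta\|^2+\sqrt{nV}\|\eta-\bar\eta\|\le CV-\tfrac12c_1n\|\eta-\bar\eta\|^2.\tag{11}$$
Integrating coordinate by coordinate, and using Lemma 5(c) outside $\Delta$, gives
$$Z_\gamma\le e^{\ell(\bar\eta)}\Big[e^{CV}n^{-2}\prod_{j\in\gamma}I_j\prod_{j\in\bar\gamma\setminus\gamma}e^{-c_1n\bar\omega_j^2/2}+e^{-n}\Big].$$

Next consider the cube in model $\bar\gamma$ with centre $\bar\eta$ and half-width $n^{-1/2}$. It lies in $\Delta$. On it, $\ell\ge\ell(\bar\eta)-CV$, by Lemma 5(b), $\nabla M(\bar\eta)=0$ and $\|\nabla^2M\|\le C$. Therefore
$$Z_{\bar\gamma}\ge e^{\ell(\bar\eta)-CV}n^{-2}\prod_{j\in\bar\gamma}I_j.$$

In the ratio of the two bounds, each $j\in\gamma\setminus\bar\gamma$ contributes $I_j=n^{-\kappa}$. Each $j\in\bar\gamma\setminus\gamma$ contributes at most $n^\kappa e^{-c_1^2n/(2d)}\le n^{-\kappa}$. The term $e^{-n}$ contributes at most $e^{CV-n}n^{2+\kappa d}\le e^{CV}n^{-\kappa d}$. ∎

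**Lemma 7.** *Let $d$ be fixed and let the data come from $\eta^*$. The following hold for both exact and Laplace-approximated Bayes factors.*

*(a) $n^{-1}\log B_{\gamma,\gamma'}\to M_\gamma-M_{\gamma'}$ in probability.*

*(b) If $\bar\eta$ is a peak for $\gamma$, then $B_{\gamma,\bar\gamma}=O_p(n^{-\kappa|\gamma\triangle\bar\gamma|})$. If also $\gamma\supset\bar\gamma$, then $\log B_{\gamma,\bar\gamma}=-\kappa(d_\gamma-d_{\bar\gamma})\log n+O_p(1)$.*

*Proof.* Take $V$ to be an arbitrarily large constant in Lemma 5. Then $\ell-nM$ has oscillation $O_p(\sqrt n)$ on $\Delta$, and the complement of $\Delta$ is negligible. Each fixed ball in a model has prior mass bounded below. This gives (a) for $Z_\gamma$, and also for $\max(e^\ell\pi)$, whose maximizer lies in $\Delta$ with probability tending to one.

On $\Delta$, the first two derivatives of $\ell$ are $O_p(n)$. Under the MOM prior, the first-order condition gives $1/\tilde\omega_j=O_p(n)$. The modified eigenvalues of $H_\gamma$ thus lie between $1$ and $O_p(n^2)$, which proves (a) for $\hat Z_\gamma$.

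For exact Bayes factors, (b) follows from the two parts of Lemma 6. For the approximation, if $\gamma\not\supset\bar\gamma$ then $M_\gamma<M_{\bar\gamma}$ and (a) applies.

Suppose then that $\gamma\supset\bar\gamma$, and put $v=\sqrt n(\tilde\eta_\gamma-\bar\eta)$. Compare $\tilde\eta_\gamma$ with the point obtained from $\bar\eta$ by setting the slopes in $\gamma\setminus\bar\gamma$ to $n^{-1/2}$. By (11),
$$-\tfrac12c_1\|v\|^2+2\nu\sum_{j\in\gamma\setminus\bar\gamma}\log|v_j|\ge-O_p(1).$$
So $v=O_p(1)$, and $1/v_j=O_p(1)$ for these $j$ when $\nu=1$.

By the uniform law of large numbers, $H_\gamma/n$ equals the relevant block of $-\nabla^2M(\bar\eta)$, plus diagonal terms $2\nu/v_j^2$ for these $j$, plus $o_p(1)$. Its log-determinant is therefore $O_p(1)$. It follows that
$$\log\hat Z_\gamma=\ell(\bar\eta)+\log\Big(n^{-2}\prod_{j\in\gamma}I_j\Big)+O_p(1).$$
The same holds for $\bar\gamma$, which proves (b). ∎

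### C Proofs of the main results

We use two elementary facts about Markov chains.

First, a sampler started at $\gamma^\dagger$ has initial law bounded by $\Pi/\Pi(\gamma^\dagger)$, and invariance preserves this bound. So for every set $\mathcal E$ of models,
$$P(\gamma_t\in\mathcal E\mid\text{data})\le\Pi(\mathcal E)/\Pi(\gamma^\dagger).\tag{12}$$
Let $N(\gamma)=|\gamma^O\cap A|$, and note that $N(\gamma)\le|\gamma\triangle\gamma^\dagger|$. Before a $k$-local sampler exceeds a level $N_0\ge0$, it must visit $\{N_0-k<N\le N_0\}$. Hence
$$P\Big(\max_{t\le T}N(\gamma_t)>N_0\,\Big|\,\text{data}\Big)\le T\,\frac{\Pi(N_0-k<N\le N_0)}{\Pi(\gamma^\dagger)}.\tag{13}$$

Second, suppose that from every start, $J$ systematic sweeps end at one given model with probability at least $\upsilon$. Doeblin's coupling gives $t_{\rm mix}\le Jd\lceil2/\upsilon\rceil$. For the random scan, the same holds with $\upsilon d^{-Jd}$ in place of $\upsilon$, since it follows the systematic order with probability $d^{-Jd}$.

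In fixed dimension, Lemmas 6 and 7 give three rules for a Gibbs update of variable $j$ at model $\gamma$.

- **R1.** If $M_{\gamma\cup\{j\}}>M_{\gamma\setminus\{j\}}$, it includes $j$ with probability tending to one.
- **R2.** If $\bar\eta$ is a peak for $\gamma\cup\{j\}$ and $\bar\gamma\subset\gamma\setminus\{j\}$, it excludes $j$ with probability tending to one.
- **R3.** For the exact posterior, on the event of Lemma 5, it includes $j$ with probability at least $cn^{-\kappa}$.

If $\eta^*$ is regular, then $M_\gamma<M(\eta^*)$ exactly when $\gamma\not\supset\gamma^*$. By R1 and R2, one sweep from any $\gamma\supset\gamma^*$ then ends at $\gamma^*$ with probability tending to one.

**Proof of Proposition 1.** Condition C2 is open in the direction of $a$. We may therefore choose $a$ to satisfy Lemma 4, with all entries of $a$ and of $u=L^\top a$ non-zero. Apply Lemma 3 with $\varrho=\min_ju_j^2/\|u\|^2$ and small fixed $\varepsilon$. All entries of $b_\varepsilon$ and $\alpha^\dagger$ are then non-zero. Set
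$$\beta_j^*=-b_{\varepsilon,j}\quad(j\in A),\qquad\beta_j^*=0\quad(j\notin A).$$
The supports of $\eta^*$ and $\eta^\dagger$ are $\gamma^*$ and $\gamma^\dagger$. By (10), $\eta^\dagger$ is a peak for every model with $N(\gamma)\le p_*-1$.

Part (i) follows from Lemma 7. The same lemma gives
$$\Pi(\gamma)/\Pi(\gamma^\dagger)=O_p(n^{-\kappa|\gamma\triangle\gamma^\dagger|})\quad\text{whenever }N(\gamma)\le p_*-1.$$
Part (ii) follows from (12) and (13) with $N_0=p_*-1$.

At time $t_{\rm mix}$, a chain started at $\gamma^\dagger$ is at $\gamma^*$ with probability at least $\Pi(\gamma^*)-1/4$. So (i) and (ii) give the lower bound in (iii).

For the upper bound, consider three sweeps from any start. By Lemma 4 and R1, with probability tending to one, the first sweep includes all selection variables and they stay included. In the second sweep, require each variable in $A$ to be included when it is updated. By R3, each of the first $p_*-1$ requirements has probability at least $cn^{-\kappa}$. The last completes $\gamma^*$, so R1 applies to it. The third sweep ends at $\gamma^*$ with probability tending to one. Doeblin's bound gives $t_{\rm mix}=O_p(n^{\kappa(p_*-1)})$.

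For (iv), order the $d$ variables by the time of their first update. With probability $p(p-1)/\{d(d-1)\}$, the last two are outcome variables. On this event, consider the first time at which all selection variables have been updated. By R1, with probability tending to one, the chain then contains $\gamma^\dagger$ and has $N\le p-2$.

From such a model, an outcome update compares two models for which $\eta^\dagger$ is a peak. By R2 it excludes the variable. The chain therefore reaches $\gamma^\dagger$ once every outcome variable has been updated after that time. This takes $O_p(1)$ steps, so all these applications of R1 and R2 succeed together with probability tending to one. The Markov property and (ii) complete the proof. ∎

**Proof of Proposition 2.** (i) In one sweep, require each variable of $\gamma^*$ to be included. Apply R3 to the first $d_{\gamma^*}-1$ of them and R1 to the last. A second sweep ends at $\gamma^*$ with probability tending to one, and Doeblin's bound applies.

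(ii) With $\rho$ fixed, (1) and C1 show that $M$ has a negative definite Hessian everywhere. Lemmas 5 to 7 hold with the same proofs, with $n^{-3/2}$ replacing $n^{-2}$. By R1, with probability tending to one, updating $j$ changes the value $M_\gamma$ to $M_{\gamma\cup\{j\}}\ge M_\gamma$.

Suppose that this value stays constant through a sweep. By strict concavity, the successive models and their enlargements $\gamma\cup\{j\}$ all have the same maximizer. Every partial derivative of $M$ vanishes there, so that maximizer is $\eta^*$. Thus each sweep strictly increases $M_\gamma$ until $\gamma\supset\gamma^*$. After $2^d+1$ sweeps the chain is at $\gamma^*$ with probability tending to one, and Doeblin's bound applies. ∎

**Proof of Corollary 1.** A model with $1\le N(\gamma)\le p_*-1$ contains a variable $j$ with $\omega_j^\dagger=0$. We have $\sup_vf(v)e^{-c_1nv^2/2}\le Ce^{-c\sqrt n}$. So (11) and Lemma 5(c) give $Z_\gamma=O_p(e^{\ell(\eta^\dagger)-c\sqrt n})$.

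The cube argument in Lemma 6 gives $Z_{\gamma^\dagger}\ge e^{\ell(\eta^\dagger)-O_p(1)}n^{-(d+4)/2}$. The proof of Lemma 7(a) for $Z_\gamma$ is unchanged, so $\Pi(\gamma\supset\gamma^*)\to1$. Now apply (13) with $N_0=p_*-1$. ∎

**Proof of Proposition 3.** *Construction.* Start with the same design in dimension five, and take $\alpha_0^*=0$ and $a=u=(2^{-1/2},\tfrac12,\tfrac12,0,0)$. Then $K\le Ez^4-1=3/2$. Apply Lemma 3 with $\varrho=1/10$ and small fixed $\varepsilon$.

When $\beta^*=0$, changing the signs of the last two coordinates of $\alpha$ and $\beta$ preserves $M$. It maps $\eta^\dagger$ to a point satisfying (8), because the change in $\beta$ is orthogonal to $u$. By Lemma 3(c) it fixes $\eta^\dagger$. So the last two coordinates of $\alpha^\dagger$ and $b_\varepsilon$ vanish, while the first three are non-zero. Set $\beta^*=-b_\varepsilon$ on coordinate $2$ for the first choice of $A$, or on coordinates $1,2,3$ for the second, and zero elsewhere.

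In dimension $p$, split the Gaussian covariates into two consecutive blocks of equal size. Let $e_1$ be the first coordinate vector, and let $e_2,e_3$ be the indicator vectors of the blocks, normalized to unit length. Embed $\eta^*$, $\eta^\dagger$ and $u$ by sending the first three coordinates to $e_1,e_2,e_3$. The supports become $\gamma^*$ and $\gamma^\dagger$, and all non-zero slopes have magnitude at least $c/\sqrt p$.

*Uniformity in $p$.* Given any $\eta$, extend $e_1,e_2,e_3$ to an orthonormal system $e_1,\dots,e_5$ whose span contains $\alpha$ and $\beta$. The vector $(e_i^\top x)_{i\le5}$ has the five-dimensional design law. So $M(\eta)$ equals the five-dimensional expected log-likelihood at the corresponding coordinates. This correspondence preserves norms, distances to $\eta^*$ and $\eta^\dagger$, and condition (8). Hence $\eta^\dagger$ remains a local maximum, and $R$ and $c_1$ can be chosen independently of $p$.

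In particular, $\eta^*$ is a peak for every model. If $N(\gamma)\le p/4$ and $p\ge10$, then $\gamma^O$ omits at least $p/5$ variables of the first block. Each has $\beta_j^\dagger=0$ and $u_j^2\ge1/(2p)$, while $\|u\|=1$. By (10), $\eta^\dagger$ is a peak for every such $\gamma$.

*Posterior and mixing bounds.* Take $V=C_1(d+cp\log n)$ in Lemma 5, where $c$ is the constant in the statement. For small $c$ and large $n$, Lemmas 5 and 6 apply with probability tending to one, and
$$2^de^{CV}\le n^{\kappa p/200}.$$
Summing Lemma 6(b) with $\bar\eta=\eta^*$ over models gives (i).

For (ii), use Lemma 6(b) with $\bar\eta=\eta^\dagger$, and take $N_0=p/4$ in (13). Models with $N>N_0-k$ are at distance more than $p/8$ from $\gamma^\dagger$. So for $T\le n^{\kappa p/10}$, the probability of exceeding $N_0$ by time $T$ is at most
$$n^{\kappa p(1/10+1/200-1/8)}=n^{-\kappa p/50}.$$
By (12), the probability that $N(\gamma_T)\le N_0$ and $|\gamma_T\triangle\gamma^\dagger|>p/100$ is at most $n^{-\kappa p/200}$. This proves (ii).

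Since $|\gamma^*\triangle\gamma^\dagger|=p$, parts (i) and (ii) give the lower bound in (iii). For the upper bound, $\pi(\gamma\cup\{j\})/\pi(\gamma)\ge c/d$. By Lemma 6(a), a sweep from any start ends at the full model with probability at least $(cn^{-\kappa}/d)^d$. As $d\le n$, Doeblin's bound gives $t_{\rm mix}\le n^{Cp}$ for both scans. ∎

## References

Azzalini, A. (1985). "A class of distributions which includes the normal ones." *Scandinavian Journal of Statistics*, 12: 171–178.

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023). "On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions." *Philosophical Transactions of the Royal Society A*, 381. arXiv:2209.02001.

Chang, H. and Zhou, Q. (2024). "Dimension-free relaxation times of informed MCMC samplers on discrete spaces." arXiv:2404.03867.

Dirksen, S. (2015). "Tail bounds via generic chaining." *Electronic Journal of Probability*, 20(53): 1–29.

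Heckman, J. (1979). "Sample selection bias as a specification error." *Econometrica*, 47: 153–161.

Holley, R. and Stroock, D. (1988). "Simulated annealing via Sobolev inequalities." *Communications in Mathematical Physics*, 115: 553–569.

Iqbal, A., Ogundimu, E. O., and Rubio, F. J. (2023). "Bayesian variable selection in sample selection models using spike-and-slab priors." arXiv:2312.03538.

Iqbal, A., Ogundimu, E. O., and Rubio, F. J. (2025). "Bayesian variable selection under sample selection and model misspecification." *Bayesian Analysis*. doi:10.1214/25-BA1567.

Jerrum, M. (1992). "Large cliques elude the Metropolis process." *Random Structures and Algorithms*, 3: 347–359.

Johnson, V. and Rossell, D. (2012). "Bayesian model selection in high-dimensional settings." *Journal of the American Statistical Association*, 107: 649–660.

Kim, J. and Ročková, V. (2023). "On mixing rates for Bayesian CART." arXiv:2306.00126.

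Lee, L.-F. and Chesher, A. (1986). "Specification testing when score test statistics are identically zero." *Journal of Econometrics*, 31: 121–149.

Ogundimu, E. O. (2022). "Regularization and variable selection in Heckman selection model." *Statistical Papers*, 63: 421–439.

Olsen, R. (1982). "Distributional tests for selectivity bias and a more robust likelihood estimator." *International Economic Review*, 23: 223–240.

Rossell, D. and Telesca, D. (2017). "Nonlocal priors for high-dimensional estimation." *Journal of the American Statistical Association*, 112: 254–265.

Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J. (2000). "Likelihood-based inference with singular information matrix." *Bernoulli*, 6: 243–284.

Sampford, M. R. (1953). "Some inequalities on Mill's ratio and related functions." *Annals of Mathematical Statistics*, 24: 130–132.

Song, Z. (2026). "Minimax slope estimation and support recovery under weak Gaussian selection." arXiv:2610.24749.

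Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). "On the computational complexity of high-dimensional Bayesian variable selection." *Annals of Statistics*, 44: 2497–2532.

Zhou, Q., Yang, J., Vats, D., Roberts, G. O., and Rosenthal, J. S. (2022). "Dimension-free mixing for high-dimensional Bayesian variable selection." *Journal of the Royal Statistical Society, Series B*, 84: 1751–1784.
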